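\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Sensors and memory needed to control the moments of weakly noisy
dynamical networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bielievtsov, Ladenbauer and Obermayer control the mean and covariance of a
noisy network by pinning a feedback vertex set with a signal that depends on
all other nodes. We ask how many of these sensors can be removed. We consider
scalar nodes with weak, independent, additive noise, a linearly stable target
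fixed point, and pinning that is never released. We first prove a bound for
nonlinear, time-varying and randomized feedback: every unobserved node has an
explicit cost, and the total cost is limited by the outgoing couplings of the
pinned nodes and by the rate at which the controller's memory contracts. On
every graph in which all nodes have a path to the pinned set, a memoryless
controller must therefore observe every unpinned node if the outgoing
couplings are sufficiently weak and the other weights are generic. For a
suitable open set of weights on such a graph, omitting any one sensor inflates
the variance of some linear combination of nodes by more than any prescribed
factor. We then show that, if the inputs of the pinned nodes are observed and
the read-out is affine, the least number of memory variables is the rank of
one block of the inverse target covariance. Examples show that the memory term
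in the bound has the optimal constant and that the weak coupling hypothesis
cannot be dropped.
\end{abstract}

\maketitle

\section{Introduction}

The state of a noisy network is often characterized by the correlations of its
fluctuations as much as by its mean activity. In models of the resting brain,
for instance, the equal-time covariances between regions represent functional
connectivity \cite{Deco}. An intervention that is meant to restore such a
state has to reproduce these covariances, usually with access to only a part
of the system.

For deterministic networks the graph tells us where to intervene. Under a
decay condition, prescribing the nodes of a feedback vertex set (FVS) selects
the trajectory of the whole network, and no measurement is needed
\cite{Fiedler,Zanudo}. Bielievtsov, Ladenbauer and Obermayer \cite{BLO}
extended this principle to the first two moments of weakly noisy networks.
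Their controller acts only on a FVS $K$, but it is a memoryless affine
function of \emph{all} remaining nodes, plus independent noise. They list this
need for full observation among the limitations of the method. At the other
extreme, a controller could simulate the equations of the pinned nodes, using
$|K|$ memory variables and sensors on the inputs of $K$. This amounts to
releasing the nodes, and by itself neither selects nor holds a state.

Here we ask whether full observation is merely a feature of the affine design
or is forced on every memoryless controller, and how much memory is needed to
avoid it.

Earlier results do not decide this. Covariance control theory describes the
covariances that linear controllers can assign to linear systems, and
expresses a bound on the controller order as a matrix inequality with a rank
constraint \cite{Hotz,Skelton}. For arbitrary output feedback, Chen, Georgiou
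and Pavon \cite{CGP} show that the covariance must dominate the error
covariance of the Kalman filter. Leighton \emph{et al.}\ \cite{Leighton} bound
the information rate that any feedback needs. These last two bounds also hold
for controllers with unlimited memory, so they cannot exclude a sensor set
that contains the inputs of $K$. Nor may one restrict attention to linear
laws, since nonlinear memoryless controllers can outperform them
\cite{Witsenhausen,Polyanskiy}.

We proceed in three steps. After defining a broad class of controllers
(Sec.~\ref{sec:model}), we derive an inequality that every covariance held by
such a controller must satisfy (Sec.~\ref{sec:observe}). In the same section
we deduce that, on every graph in which all nodes have a path to $K$, there
are open sets of weights for which a memoryless controller cannot spare a
single sensor. We then determine the exact number of memory variables needed
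when the read-out is affine and the inputs of $K$ are observed
(Sec.~\ref{sec:design}). Two examples show how sharp the bounds are: ring
networks (Sec.~\ref{sec:ring}) and a funnel network of arbitrary size
(Sec.~\ref{sec:funnel}). Section~\ref{sec:discussion} states the limitations.

Several ingredients are due to others. The lower bounds rest on the classical
entropy balance of diffusions \cite{Follmer}, which also underlies the
thermodynamics of information flow \cite{Horowitz}, and on the integration by
parts behind the Cram\'er--Rao bound. Our statement on generic weights uses a
theorem of Boege \emph{et al.}\ \cite{Boege}. The controller is a Gaussian
instance of Gy\"ongy's Markovian projection \cite{Gyongy}.

\section{Stochastic network model and controllers}\label{sec:model}

Consider $N$ scalar nodes governed by
\begin{equation}
  dx=f(x)\,dt+\sigma\,dB,
\end{equation}
where $B$ is a standard Brownian motion in $\R^N$. Unequal positive noise
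intensities can be equalized by rescaling the nodes. The graph $\Gamma$ has an
edge $j\to i$, $j\ne i$, if $f_i$ may depend on $x_j$. A matrix is
\emph{supported on} $\Gamma$ if its off-diagonal entry $(i,j)$ vanishes unless
$j\to i$ is an edge.

We fix a nonempty FVS $K$, so that the remaining \emph{free} nodes $J$ induce
an acyclic graph. The free nodes are divided into observed nodes $S$ and
hidden nodes $H$. Sets used as subscripts select subvectors and blocks,
$|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. We make
three assumptions throughout.

\begin{assumption}\label{as:reg}
Regularity: Either $f$ is linear, or $f_i(x)=-\lambda_ix_i+\tilde f_i(x)$ with
$\lambda_i>0$, where $\tilde f\in C^2$ is bounded together with its first and
second derivatives.
\end{assumption}

\begin{assumption}\label{as:decay}
Decay: $\sup_x\partial f_j/\partial x_j<0$ for all $j\in J$.
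\end{assumption}

\begin{assumption}
Stable target: $f(0)=0$, and $A:=\nabla f(0)$ is Hurwitz, i.e., its
eigenvalues have negative real parts.
\end{assumption}

The network may have other attractors. Every Hurwitz matrix $A$ with negative
diagonal part $\Delta$ occurs, for example in the Hopfield network
$f(x)=\Delta x+(A-\Delta)\tanh x$. To leading order in $\sigma$, the
metastable target state has mean zero and covariance $\sigma^2C^*$, where
\begin{equation}\label{eq:lyap}
  AC^*+C^*A^T+I=0.
\end{equation}
For any positive definite $C$ we write
\begin{equation}
  \Omega:=C^{-1},\qquad W:=C_{JJ}^{-1}C_{JK},\qquad
  G:=C_{KK}-C_{KJ}C_{JJ}^{-1}C_{JK},
\end{equation}
where $C_{JJ}^{-1}$ means $(C_{JJ})^{-1}$. A star marks the values at $C=C^*$.
Block inversion gives
\begin{equation}\label{eq:block}
  \Omega_{JK}=-WG^{-1},\qquad
  \Omega_{JJ}=C_{JJ}^{-1}+\Omega_{JK}G\,\Omega_{KJ}.
\end{equation}
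On the target state, the controller of \cite{BLO} is
\begin{equation}\label{eq:BLO}
  x_K=W^{*T}x_J+\sigma G^{*1/2}\xi,
\end{equation}
where $\xi$ is a standard Gaussian vector drawn afresh at each instant. We
give such a signal its limiting meaning: $\xi$ is independent of the current
state, and the free nodes respond to the drift averaged over $\xi$. We compare
Eq.~\eqref{eq:BLO} with the following class.

\begin{definition}\label{def:controller}
A \emph{controller} with sensors $S$ and memory $z\in\R^m$ pins the nodes $K$
to $x_K=\varphi(t,x_S,z,\xi)$ and yields the closed loop
\begin{equation}\label{eq:loop}
  dx_J=\E_\xi f_J(x_J,x_K)\,dt+\sigma\,dB_J,\qquad
  dz=g(t,x_S,z)\,dt+\sigma\,dB'.
\end{equation}
Here $B'$ is an independent Brownian motion and the \emph{read-out} $\varphi$
is any measurable function. The function $g$ is measurable in $t$ and $C^1$ in
$(x_S,z)$, with these derivatives and $g(t,0,0)$ bounded. The controller is
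\emph{memoryless} if $m=0$. It has \emph{leak at most} $\Lambda\ge0$ if
$-\mathrm{div}_z\,g\le\Lambda$ everywhere.
\end{definition}

For linear $g$, the leak is the sum of the decay rates of the memory
variables. Memoryless controllers have leak zero. Rescaling $z$ changes its
noise intensity but not its leak, so arbitrarily quiet memories are included.
By a \emph{solution} we mean a weak solution of Eq.~\eqref{eq:loop} with
$\sup_t\E(|x|^2+|z|^2)<\infty$, whose initial law has a bounded density and a
finite fourth moment.

\begin{definition}\label{def:hold}
Let a controller and a solution be given for every small $\sigma$, and put
$y:=x/\sigma$. The controller \emph{holds} the covariance $C$ if
\begin{equation}\label{eq:hold}
  \lim_{\sigma\to0}\ \limsup_{T\to\infty}\ \frac1T\int_0^T
  \Big(|\E y|+\|\E yy^T-C\|+\sigma^2\,\E|y|^4\Big)dt=0 .
\end{equation}
\end{definition}

The last term is a mild weak noise condition. It makes the linearization of
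$f$ accurate in mean square, and it vanishes whenever $\E|y|^4$ stays bounded.
The functions $\varphi$ and $g$ may depend on $\sigma$ in any way, with $S$,
$m$ and $\Lambda$ fixed. In particular, the controller may be nonlinear on the
scale of the fluctuations, so the closed loop need not be close to Gaussian.
Our lower bounds require Eq.~\eqref{eq:hold} for only one solution at each
$\sigma$. Our constructions satisfy it for every initial law, and hence also
switch the network to the target from any other state.

\section{Identifying network nodes for observation}\label{sec:observe}

The restriction on the sensors can be expressed through the score
$s=-\nabla_J\log p$ of the density $p$ of the rescaled closed loop. The
read-out does not depend on $x_H$, so integration by parts shows that $s_H$ is
uncorrelated with the control signal. At the same time $s$ cannot be large,
because noise produces entropy at the rate $\frac12\E|s|^2$ and the drift has
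to remove it. The following proposition, proved in the Appendix, turns these
facts into constraints on second moments.

\begin{prop}\label{prop:score}
Suppose that a controller with leak at most $\Lambda$ holds $C$. Then there
are centered, jointly Gaussian vectors $Y\in\R^N$ and $s\in\R^J$ with
$\E YY^T=C$ such that
\begin{subequations}
\begin{align}
  &(AC+CA^T+I)_{JJ}=0,\label{eq:a}\\
  &\E\,sY_J^T=I,\qquad \E\,s_HY_K^T=0,\label{eq:b}\\
  &\tfrac12\E|s|^2+\E\,s\cdot(AY)_J\le\Lambda.\label{eq:c}
\end{align}
\end{subequations}
\end{prop}

Eliminating $s$ gives our main inequality. For a matrix $X$ with columns
indexed by $K$, let $\|X\|_G^2:=\tr(XGX^T)$.

\begin{prop}\label{prop:main}
If a controller with hidden nodes $H$ and leak at most $\Lambda$ holds a
positive definite covariance $C$, then
\begin{equation}\label{eq:main}
  \sum_{h\in H}\big\|(A+\Omega)_{hK}\big\|_G^2\ \le\ \|A_{JK}\|_G^2+2\Lambda .
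\end{equation}
In particular, a memoryless controller of a single pinned node $k$ requires
$|(A+\Omega)_{Hk}|\le|A_{Jk}|$.
\end{prop}

\begin{proof}
Take $Y$ and $s$ from Proposition~\ref{prop:score}. The residual
$e:=Y_K-W^TY_J$ has covariance $G$ and is uncorrelated with $Y_J$. By
Eq.~\eqref{eq:b}, the regression of $s$ on $(Y_J,e)$ reads
\[
  s=C_{JJ}^{-1}Y_J+\alpha e+s',\qquad \alpha:=\E[se^T]\,G^{-1},
\]
with $s'$ uncorrelated with $Y$. The same equation gives
$\E\,s_He^T=-W_{HK}$. Hence $\alpha_{HK}=\Omega_{HK}$ by Eq.~\eqref{eq:block}.

Put $F:=A_{JJ}+A_{JK}W^T$, so that $(AY)_J=FY_J+A_{JK}e$.
Equation~\eqref{eq:a} says that $FC_{JJ}+C_{JJ}F^T+I=0$. Multiplying by
$C_{JJ}^{-1}$ and taking the trace, we find $\tr F+\frac12\tr C_{JJ}^{-1}=0$.
Equation~\eqref{eq:c} now yields
\[
  \Lambda\ge\tfrac12\tr C_{JJ}^{-1}+\tfrac12\|\alpha\|_G^2
     +\tr F+\tr(A_{JK}G\alpha^T)
  =\tfrac12\|\alpha+A_{JK}\|_G^2-\tfrac12\|A_{JK}\|_G^2 .
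\]
The quantity $\|\alpha+A_{JK}\|_G^2$ is a sum of nonnegative terms, one for
each row. Keeping only the rows in $H$ proves the claim.
\end{proof}

At $C=C^*$, the matrix $-(A+\Omega^*)$ is the drift matrix of the
time-reversed linearized network. The cost of hiding a node is thus the
strength with which the pinned nodes drive it \emph{backward} in time. It has
to be paid by their forward couplings or by the leak of the memory. The
backward couplings are in general not confined to the edges of $\Gamma$, which
has the following consequence.

\begin{prop}\label{prop:generic}
Suppose that every free node has a directed path to $K$, as is the case when
$\Gamma$ is strongly connected. For almost every Hurwitz matrix $A^0$
supported on $\Gamma$ with $A^0_{JK}=0$, there are $\Lambda_0>0$ and a
neighborhood of $A^0$ with the following property. If $A$ lies in that
neighborhood, then every controller that holds $C^*$ with leak at most
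$\Lambda_0$ observes all free nodes.
\end{prop}

\begin{proof}
The trek graph of a directed graph joins two nodes when they have a common
ancestor, each node counting as its own ancestor. By Theorem~4.1 of
\cite{Boege}, applied with all other nodes in the conditioning set,
$\Omega^*_{ij}$ vanishes for all Hurwitz matrices supported on a graph only if
$i$ and $j$ lie in different components of its trek graph.

Let $\Gamma_0$ be $\Gamma$ without the edges from $K$ to $J$. For $h\in J$, a
shortest path from $h$ to $K$ lies in $\Gamma_0$. Let $k$ be its end point.
Then $\Omega^*_{hk}$ is a rational function of $A^0$ that is not identically
zero, so it is nonzero almost everywhere. Thus, for almost every $A^0$, every
free node has a positive cost in Eq.~\eqref{eq:main}, while $A^0_{JK}=0$. Take
$\Lambda_0$ to be a quarter of the smallest cost. By continuity,
Eq.~\eqref{eq:main} with $C=C^*$ and $\Lambda=\Lambda_0$ fails for all $A$
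near $A^0$ and all $H\ne\emptyset$.
\end{proof}

Weak coupling from $K$ to $J$ is the regime in which \cite{BLO} proposes a
time-invariant controller. Here it is required only at the target, where it
holds, for example, if the outputs of the pinned nodes are strongly saturated.
We next show that the damage done by one missing sensor can be arbitrarily
large. The network is chosen before the sensors.

\begin{prop}\label{prop:large}
Suppose that every free node has a directed path to $K$, and let $q\ge1$ and
$\Lambda\ge0$. Among the matrices supported on $\Gamma$ there is a nonempty
open set of Hurwitz matrices with negative diagonal that has the following
property. Let $A$ lie in this set, let $H\neq\emptyset$, and let a controller
with leak at most $\Lambda$ hold $C$. Then $v^TCv>q\,v^TC^*v$ for some
$v\in\R^N$.
\end{prop}

\begin{proof}
Fix $\lambda>4qN(\Lambda+N+1)$. For $j\in J$, let $\pi(j)$ be the successor of
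$j$ on a shortest path to $K$. Define
\begin{equation}\label{eq:tree}
  A^0_{kk}=-\lambda\quad(k\in K),\qquad
  A^0_{jj}=-1,\quad A^0_{\pi(j)j}=1-\lambda\quad(j\in J),
\end{equation}
with all other entries zero. The edges $j\to\pi(j)$ form no cycle, so $A^0$ is
Hurwitz. Every column sums to $-\lambda$. With $\one:=(1,\dots,1)^T$,
Eq.~\eqref{eq:lyap} therefore gives $\one^TC^*\one=N/(2\lambda)$ at $A=A^0$.
Since $A^0_{JK}=0$, all $A$ in a neighborhood of $A^0$ satisfy
\[
  \one^TC^*\one<N/\lambda,\qquad -\tr A_{JJ}<N,\qquad
  q\tr(A_{JK}C^*_{KK}A_{JK}^T)<1 .
\]

Suppose that $qC^*-C$ is positive semidefinite. Take $Y$ and $s$ from
Proposition~\ref{prop:score} and put $\rho:=(\E|s|^2)^{1/2}$. We have
$\E|A_{JK}Y_K|^2<1$ and $\E\,s\cdot A_{JJ}Y_J=\tr A_{JJ}$, so
Eq.~\eqref{eq:c} gives
\[
  \tfrac12\rho^2\le\Lambda+N+\rho\le\Lambda+N+1+\tfrac14\rho^2 .
\]
For $h\in H$, Eq.~\eqref{eq:b} gives $\E[s_h\,\one^TY]=1$. By the
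Cauchy--Schwarz inequality,
\[
  1\le\rho^2\,\one^TC\one\le4(\Lambda+N+1)\,qN/\lambda<1,
\]
which is a contradiction.
\end{proof}

\section{Designing a controller with minimal memory}\label{sec:design}

We now count the memory variables that replace the missing sensors. We keep
the form of the read-out used in \cite{BLO} and call it \emph{affine} if
\begin{equation}\label{eq:affine}
  \varphi=a(t)+L(t)x_S+M(t)z+\sigma D(t)\xi
\end{equation}
with deterministic coefficients. The memory dynamics $g$ may still be
nonlinear.

\begin{prop}\label{prop:rank}
Let $r:=\rank\Omega^*_{HK}=\rank W^*_{HK}$.
\begin{enumerate}
\item[(i)] Every controller with affine read-out that holds $C^*$ has at least
$r$ memory variables.
\item[(ii)] If no hidden node has an edge to $K$, then a controller with
affine read-out and exactly $r$ memory variables holds $C^*$ from every
initial law.
\end{enumerate}
\end{prop}

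The two ranks agree by Eq.~\eqref{eq:block}. The required memory is thus the
rank of the part of the feedback matrix in Eq.~\eqref{eq:BLO} that can no
longer be used. It is at most $\min(|K|,|H|)$, and no assumption on the
coupling strength is involved.

\begin{proof}
(i) By Eq.~\eqref{eq:hold} there are times $t_\sigma$ at which
$C^\sigma:=\cov(y,y)$ tends to $C^*$. For small $\sigma$ this matrix is
positive definite. Since $\xi$ is independent of $x_J$, the corresponding
matrix $W^\sigma$ satisfies
\[
  (W^\sigma)^T=\cov(x_K,x_J)\cov(x_J,x_J)^{-1}
  =[\,L\ \ 0\,]+M\cov(z,x_J)\cov(x_J,x_J)^{-1},
\]
with columns ordered as $(S,H)$. The matrix $M$ has $m$ columns, so
$\rank W^\sigma_{HK}\le m$. This bound is preserved in the limit
$W^\sigma\to W^*$.

(ii) Let the rows of $V\in\R^{r\times|K|}$ be an orthonormal basis of the row
space of $\Omega^*_{HK}$. Let $Y$ be a centered Gaussian vector with
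covariance $C^*$, and put $Z:=VY_K$. The conditional law of $Y_H$ given
$(Y_S,Y_K)$ has a constant covariance and the mean
\[
  -(\Omega^*_{HH})^{-1}\big(\Omega^*_{HS}Y_S+\Omega^*_{HK}V^TZ\big).
\]
It depends on $Y_K$ only through $Z$. Hence $Y_H$ and $Y_K$ are conditionally
independent given $(Y_S,Z)$, and we can write
\begin{equation}\label{eq:regress}
  Y_K=LY_S+MZ+D\xi
\end{equation}
with $\xi$ standard Gaussian and independent of $(Y_J,Z)$. Set
$P:=V(A_{KS}+A_{KK}L)$ and $Q:=VA_{KK}M$, and consider the linear system
\begin{equation}\label{eq:linear}
\begin{split}
  dy_J&=\big[A_{JJ}y_J+A_{JK}(Ly_S+M\zeta)\big]dt+dB_J,\\
  d\zeta&=(Py_S+Q\zeta)\,dt+dB',\qquad y_K=Ly_S+M\zeta+D\xi .
\end{split}
\end{equation}

Let $F$ be the drift matrix of $(y_J,\zeta)$, and define $\Pi$ by
$\Pi Y=(Y_J,Z)$. Then $\Pi\Pi^T=I$. Since $A_{KH}=0$, Eq.~\eqref{eq:regress}
shows that $F\,\Pi Y=\E[\Pi AY\mid\Pi Y]$. For the positive definite matrix
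$\Sigma:=\Pi C^*\Pi^T$ this implies $F\Sigma=\Pi AC^*\Pi^T$, and so
\[
  F\Sigma+\Sigma F^T+I=\Pi(AC^*+C^*A^T+I)\Pi^T=0 .
\]
By Lyapunov's theorem $F$ is Hurwitz, and the stationary law of $(y_J,\zeta)$
is that of $(Y_J,Z)$. By Eq.~\eqref{eq:regress}, the stationary covariance of
$y$ is $C^*$. Proposition~\ref{prop:global} in the Appendix converts
Eq.~\eqref{eq:linear} into a controller for the nonlinear network with the
same sensors and the same number of memory variables.
\end{proof}

\begin{remark}
The conversion interrupts the feedback by periodic clamping phases, which take
up a vanishing fraction of the time. They return the network to the target
after a noise-induced escape. This is why the limit $T\to\infty$ can be taken
first in Eq.~\eqref{eq:hold}, whereas \cite{BLO} gives no guarantee for
$t\to\infty$.
\end{remark}

\begin{remark}
In the eight-node Hopfield network of \cite{BLO} with $K=\{1,2,4\}$, node $6$
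has no edge to $K$. At any linearly stable fixed point it can be hidden at the
price of at most one memory variable.
\end{remark}

\section{Example 1: ring networks}\label{sec:ring}

Consider the ring $1\to2\to\dots\to N\to1$ with $K=\{N\}$. By
Proposition~\ref{prop:rank}, one sensor on node $N-1$ and one memory variable
always suffice. By Propositions~\ref{prop:generic} and~\ref{prop:large}, a
memoryless controller can need all $N-1$ sensors. We use linear rings to
examine the two terms on the right-hand side of Eq.~\eqref{eq:main}.

\emph{The constant in front of $\Lambda$ is optimal.} Take the matrix
\eqref{eq:tree} with any $\lambda>1$, and give the edge $N\to1$ a small weight
$\varepsilon$. At $\varepsilon=0$, the Cauchy--Schwarz inequality gives
$\Omega^*_{hh}\ge1/(\one^TC^*\one)=2\lambda/N$. The trace identity in the
proof of Proposition~\ref{prop:main} gives $\tr(C^*_{JJ})^{-1}=2(N-1)$. By
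Eq.~\eqref{eq:block}, the left-hand side of Eq.~\eqref{eq:main} is at least
$2\lambda|H|/N-2(N-1)$. For small $\varepsilon$, the inequality therefore
demands
\begin{equation}
  \Lambda\ge\lambda\,|H|/N-N ,
\end{equation}
whatever the number of memory variables. On the other hand, the controller
$x_N=z$, $g=(1-\lambda)x_{N-1}-\lambda z$ holds $C^*$ with $|H|=N-2$ and leak
$\lambda$. Letting $\lambda\to\infty$ and then $N\to\infty$ shows that the
factor $2$ in Eq.~\eqref{eq:main} cannot be lowered.

\emph{The coupling term reflects a real effect.} For memoryless affine
controllers, Proposition~\ref{prop:rank} requires $W^*_{HK}=0$ at any coupling
strength. Nonlinear controllers can escape this condition, so the weak
coupling hypothesis of Proposition~\ref{prop:generic} cannot be dropped.

\begin{prop}\label{prop:nonlinear}
There is a nonempty open set of linear three-node rings with $K=\{3\}$ for
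which $C^*$ is held by a memoryless controller with $S=\{1\}$, but by no such
controller with affine read-out.
\end{prop}

\begin{proof}
Start from $f=(-x_1+bx_3,\ x_1-x_2,\ -\lambda x_3)$ with $0<\lambda<1/2$ and
$b=\sqrt{\lambda(1+\lambda)}$. Equation~\eqref{eq:lyap} gives
\[
  C^*_{11}=1,\quad C^*_{12}=\frac12+\frac1{4(1+\lambda)},\quad
  bC^*_{13}=\frac12,\quad bC^*_{23}=\frac1{2(1+\lambda)},\quad
  b^2C^*_{33}=\frac{1+\lambda}2 .
\]
The entry $W^*_{23}$ is a positive multiple of
$C^*_{11}C^*_{23}-C^*_{12}C^*_{13}=(1-2\lambda)/(8b(1+\lambda))$. It is
nonzero, so Proposition~\ref{prop:rank}(i) excludes affine read-outs.

For $0\le\tau\le1/2$, let $p_\tau$ be the equal mixture of the Gaussian
densities with means $\pm\tau$ and variance $1-\tau^2$. It is even, has
variance $1$, and satisfies $(\log p_\tau)''\le-1/2$. By convexity, its Fisher
information $\mathcal I_\tau$ is at most $1/(1-\tau^2)\le4/3$. In the
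variables $y=x/\sigma$, choose the read-out
\[
  b\,y_3=y_1+\tfrac12(\log p_\tau)'(y_1)+d\,\xi .
\]
Then $y_1$ is a reversible diffusion with drift $\frac12(\log p_\tau)'$ and
stationary density $p_\tau$. The drift is uniformly contracting. Driving two
solutions with the same noise therefore shows that the moments converge from
every initial law, and that the stationary covariance $C$ is continuous in
$\tau$. All stationary means vanish, $C_{11}=1$, and
$b^2C_{33}=\mathcal I_\tau/4+d^2$. Since $\mathcal I_\tau/4<b^2C^*_{33}$, we
can choose $d$ so that $C_{33}=C^*_{33}$.

By reversibility, $\E\,y_1(t)y_1(0)=\int e^{-\omega t}\nu_\tau(d\omega)$ for a
probability measure $\nu_\tau$ on $[0,\infty)$. Its mean is the Dirichlet form
of the function $y_1$, which is $1/2$. Jensen's inequality gives
\[
  C_{12}=\int_0^\infty e^{-t}\,\E\,y_1(t)y_1(0)\,dt
  =\int\frac{\nu_\tau(d\omega)}{1+\omega}\ge\frac23 .
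\]
Equality holds exactly when $y_1$ is an eigenfunction of the generator, i.e.,
when the drift is linear and $\tau=0$. Thus $C_{12}$ takes all values in an
interval $[2/3,\,2/3+\delta]$ with $\delta>0$ independent of $\lambda$. For
$\lambda$ slightly below $1/2$, the value $C^*_{12}$ lies in the interior of
this interval, and we choose $\tau$ so that $C_{12}=C^*_{12}$. The three
equations \eqref{eq:a} determine $C_{13}$, $C_{23}$ and $C_{22}$ from $C_{11}$
and $C_{12}$. Hence $C=C^*$.

Finally, perturb all six weights slightly, including that of the edge $2\to3$.
Rescale $p_\tau$ to have variance $C^*_{11}$, and use the read-out
$A_{13}y_3=-A_{11}y_1+\frac12(\log p_\tau)'(y_1)+d\,\xi$. The strict
inequalities used to choose $\tau$ and $d$ persist by continuity, and so does
$W^*_{23}\ne0$.
\end{proof}

\section{Example 2: funnel network}\label{sec:funnel}

The networks of Proposition~\ref{prop:large} have large weights. We now show
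that the obstruction persists in arbitrarily large networks for which $A$,
$C^*$ and $\Omega^*$ stay bounded. Let $n$ nodes feed a relay $\ell$, which is
the only input of the single pinned node $k$:
\begin{equation}\label{eq:funnel}
  f_i=-x_i+\frac{\varepsilon}{n}x_k\quad(1\le i\le n),\qquad
  f_\ell=-x_\ell+\frac2{\sqrt n}\sum_{i=1}^nx_i,\qquad
  f_k=-x_k+2x_\ell .
\end{equation}

\begin{prop}\label{prop:funnel}
There are absolute constants $\varepsilon,c,c'>0$ such that the following
holds for all $n$. Let $H$ consist of $\theta n\ge1$ of the nodes $1,\dots,n$.
Every covariance $C$ held by a memoryless controller satisfies
$\|C-C^*\|\ge c\sqrt\theta$, and some memoryless controller attains
$\|C-C^*\|\le c'\sqrt\theta$.
\end{prop}

\begin{proof}
All implied constants below are absolute. After an orthogonal change of
$x_1,\dots,x_n$, the network splits into $n-1$ independent modes of variance
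$1/2$ and a three-node ring in the variables
$(n^{-1/2}\sum_ix_i,\ x_\ell,\ x_k)$. The weights of this ring are $2$, $2$
and $\varepsilon/\sqrt n$. Its covariance is
\[
  \frac12\begin{pmatrix}1&1&1\\1&3&4\\1&4&9\end{pmatrix}+O(\varepsilon),
\]
and the $(1,3)$ entry of the inverse is $2/7+O(\varepsilon)$. Thus $\|C^*\|$
and $\|\Omega^*\|$ are bounded, and
$|\Omega^*_{Hk}|=(2/7+O(\varepsilon))\sqrt\theta$.

Let a memoryless controller hold $C$, and put $\delta:=\|C-C^*\|$. Since
$\theta\le1$, we may assume that $\delta\le1/(2\|\Omega^*\|)$. Then $C$ is
positive definite and $\|\Omega-\Omega^*\|=O(\delta)$.
Proposition~\ref{prop:main} gives
\[
  |\Omega_{Hk}|\le2|A_{Jk}|=2\varepsilon/\sqrt n\le2\varepsilon\sqrt\theta .
\]
For small $\varepsilon$, comparison with $|\Omega^*_{Hk}|$ yields
$\delta\ge c\sqrt\theta$.

For the upper bound, note that Eq.~\eqref{eq:BLO} holds $C^*$, since it is the
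case $H=\emptyset$ of Eq.~\eqref{eq:linear}. Delete the hidden entries of
$W^*=-\Omega^*_{Jk}G^*$. This changes the gain and the closed-loop matrix by
$O(\sqrt\theta)$. Both closed-loop matrices are within $O(\varepsilon)$ of
$A_{JJ}$, and $\|e^{A_{JJ}t}\|\le(1+2t)e^{-t}$. For small $\varepsilon$ they
are therefore exponentially stable with absolute constants, and the stationary
covariance changes by $O(\sqrt\theta)$.
\end{proof}

A memoryless controller with error $\delta$ must thus observe all but a
fraction $O(\delta^2)$ of the $n$ nodes. With one memory variable, a single
sensor on the relay gives error zero.

\section{Discussion and Conclusion}\label{sec:discussion}

The method of \cite{BLO} needs to act on only a FVS. We have shown that its
demand on observation cannot in general be reduced without adding memory. On
every strongly connected graph there are open sets of weights for which each
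node must be either pinned or observed, however nonlinear the memoryless
feedback is. If the inputs of the pinned nodes are observed, then
$\rank\Omega^*_{HK}$ memory variables replace all the missing sensors, and no
smaller number does so with an affine read-out.

The results concern scalar nodes, stable fixed points and weak noise. They
also assume that the nodes stay pinned. A released node senses its own inputs
and stores its own state, so it acts as a memory variable itself.

Inequality~\eqref{eq:main} is a necessary condition, and we do not claim that
it is sufficient. In particular, we have not characterized the strongly
coupled networks in which nonlinearity saves sensors as in
Proposition~\ref{prop:nonlinear}. The exact memory count is limited to affine
read-outs. When an input of $K$ is hidden, the rank remains a lower bound, but
we do not determine the minimum or whether any controller succeeds.

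\appendix*
\section{Proofs of Propositions~\ref{prop:score} and~\ref{prop:rank}}
\setcounter{prop}{0}
\renewcommand{\theprop}{A.\arabic{prop}}

We begin with a form of the entropy balance \cite{Follmer} that requires no
smoothness of the drift. We include a proof because the read-out is only
measurable. For fixed $T$, write
$\langle X\rangle:=T^{-1}\int_0^T\E X(t)\,dt$, and let $L^2$ refer to this
average. A \emph{test function} $\chi(t,w)$ is measurable in $t$ and $C^1$ in
$w$, with $\nabla\chi$ and $\chi(t,0)$ bounded.

\begin{prop}\label{prop:entropy}
Let $dw=\beta(t,w)\,dt+dB$ in $\R^n$, with $\beta$ measurable and
$\sup_t\E(|w|^2+|\beta|^2)<\infty$, and let $w(0)$ have a bounded density.
There is a constant $c$ such that, for every $T>0$, some $s=s(t,w)\in L^2$
satisfies
\begin{equation}\label{eq:entropy}
  \langle s\chi\rangle=\langle\nabla\chi\rangle\ \text{ for all test
  functions }\chi,\qquad
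  \big\langle\tfrac12|s|^2+\beta\cdot s\big\rangle\le c/T .
\end{equation}
\end{prop}

\begin{proof}
Let $\eta$ be an independent standard Gaussian vector and $0<\epsilon\le1$.
Put $w^\epsilon:=w+\sqrt\epsilon\,\eta$, and let $\gamma$ be the density of
$\sqrt\epsilon\,\eta$. Throughout, $\beta$ is evaluated at $(t,w(t))$. Define
\[
  p(t,v):=\E\,\gamma(v-w(t)),\qquad j(t,v):=\E\,\beta\,\gamma(v-w(t)).
\]
The density $p$ of $w^\epsilon$ is positive and smooth in $v$. It\^o's formula
gives $\partial_tp=\mathrm{div}(\frac12\nabla p-j)$ in time-integrated form.
Set
\[
  s^\epsilon:=-\nabla\log p(t,w^\epsilon)
  =\epsilon^{-1/2}\,\E[\eta\mid w^\epsilon].
\]
Jensen's inequality yields the bounds
\[
  \int\frac{|\nabla p|^2}{p}\le\frac n\epsilon,\qquad
  \int\frac{|j|^2}{p}\le\E|\beta|^2,\qquad
  |\log p|\le c_\epsilon(1+|v|^2),
\]
where the last one also uses $p\le\sup\gamma$.

For $R\ge1$, let $\kappa$ be a smooth cutoff with values in $[0,1]$ that
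equals $1$ on $|v|\le R$, vanishes on $|v|\ge2R$, and has
$|\nabla\kappa|\le2/R$. For almost every $t$,
\[
  -\frac{d}{dt}\int\kappa\,p\log p
  =\int\kappa\,\frac{\nabla p}{p}\cdot\big(\tfrac12\nabla p-j\big)
  +\int(1+\log p)\,\nabla\kappa\cdot\big(\tfrac12\nabla p-j\big).
\]
By the Cauchy--Schwarz inequality and the three bounds, the absolute value of
the last integral is at most
$c'_\epsilon\big(\int_{|v|\ge R}(1+|v|^2)p\big)^{1/2}$. We integrate over
$[0,T]$ and let $R\to\infty$. With $\mathcal E(t):=-\int p\log p$, dominated
convergence gives
\[
  \mathcal E(T)-\mathcal E(0)
  =T\big\langle\tfrac12|s^\epsilon|^2+\beta\cdot s^\epsilon\big\rangle .
\]
The bound on the initial density bounds $\mathcal E(0)$ from below, and the
bound on the second moments bounds $\mathcal E(T)$ from above. The left-hand
side is therefore at most a constant $c$ that is independent of $\epsilon$ and
$T$.

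It follows that $s^\epsilon$ is bounded in $L^2$. Let $s$ be a weak limit
along a sequence $\epsilon\to0$. The inequality in Eq.~\eqref{eq:entropy}
holds by weak lower semicontinuity of the norm. Gaussian integration by parts
in $\eta$ gives
$\langle s^\epsilon\chi(t,w^\epsilon)\rangle
=\langle\nabla\chi(t,w^\epsilon)\rangle$.
This identity passes to the limit, because $\chi(t,w^\epsilon)\to\chi(t,w)$ in
$L^2$ and $\nabla\chi$ is bounded and continuous in $w$. Finally, replacing
$s$ by its conditional expectation given $(t,w)$ preserves both statements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Fix $\sigma$ and apply Proposition~\ref{prop:entropy} to $w=(x_J,z)/\sigma$,
whose drift is $\beta=(\E_\xi f_J,\ g)/\sigma$. Write the resulting vector as
$(s_J,s_z)$. We use the identity in Eq.~\eqref{eq:entropy} three times.

First, the coordinates of $w$ are test functions, so
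$\langle s_Jy_J^T\rangle=I$.

Second, $\langle s_H\chi\rangle=0$ for every smooth, compactly supported
function $\chi$ of $(t,x_S,z)$. These functions are dense among the square
integrable functions of $(t,x_S,z)$, which include the components of
$\E_\xi\varphi$. Since $\xi$ is independent of $w$, we obtain
$\langle s_Hy_K^T\rangle=0$.

Third, the components of $\beta_z$ are test functions, so
$\langle\beta_z\cdot s_z\rangle=\langle\mathrm{div}_z\,g\rangle\ge-\Lambda$.
Dropping $\frac12|s_z|^2$ from Eq.~\eqref{eq:entropy} leaves
\begin{equation}\label{eq:finite}
  \big\langle\tfrac12|s_J|^2+s_J\cdot f_J(\sigma y)/\sigma\big\rangle
  \le\Lambda+c_\sigma/T .
\end{equation}
In addition, It\^o's formula for $y_Jy_J^T$ and the bound on the second
moments give, after enlarging $c_\sigma$,
\begin{equation}\label{eq:ito}
  \big\|\big\langle f_J(\sigma y)y_J^T+y_Jf_J(\sigma y)^T\big\rangle/\sigma
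  +I\big\|\le c_\sigma/T .
\end{equation}

By Definition~\ref{def:hold}, we can choose $T=T(\sigma)$ such that
$c_\sigma/T\to0$, $\langle yy^T\rangle\to C$ and
$\sigma^2\langle|y|^4\rangle\to0$ as $\sigma\to0$. By
Assumption~\ref{as:reg}, $f(\sigma y)/\sigma=Ay+O(\sigma|y|^2)$, and the
remainder tends to zero in $L^2$. Equation~\eqref{eq:finite} then shows that
$\langle|s_J|^2\rangle$ stays bounded. Along a subsequence, the second moment
matrix of $(y,s_J)$ converges to a positive semidefinite matrix. Let $(Y,s)$
be a centered Gaussian vector with this covariance. In the limit,
Eq.~\eqref{eq:ito} becomes Eq.~\eqref{eq:a}, the first two identities become
Eq.~\eqref{eq:b}, and Eq.~\eqref{eq:finite} becomes Eq.~\eqref{eq:c}.
\end{proof}

The next proposition completes the proof of Proposition~\ref{prop:rank}.

\begin{prop}\label{prop:global}
Suppose that the linear system \eqref{eq:linear} has a Hurwitz drift matrix
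$F$, and let $C$ be the stationary covariance of $y$. Then a controller with
affine read-out, sensors $S$ and $m=\dim\zeta$ holds $C$ from every initial
law.
\end{prop}

\begin{proof}
If $f$ is linear, Eq.~\eqref{eq:linear} itself defines such a controller, with
$z=\sigma\zeta$. Otherwise we alternate two phases periodically. In a clamping
phase of length $T_0$ we set $\varphi=0$ and $g=-z$. In the subsequent
feedback phase of length $T_1$ we set
\[
  \varphi=Lx_S+Mz+\sigma D\xi,\qquad g=-z+\tanh\big(Px_S+(Q+I)z\big),
\]
with $\tanh$ acting on each component. Let $w=(x_J,z)$. By
Assumption~\ref{as:reg} and $\E\xi=0$, the drift of $w$ is
$v(t,w)+O(\sigma^2)$ uniformly, where $v$ is the drift at $\sigma=0$. The
field $v$ is globally Lipschitz and satisfies $v(t,w)=F(t)w+O(|w|^2)$ for all
$w$. Here $F(t)=\mathrm{diag}(A_{JJ},-I)$ during clamping and $F(t)=F$ during
feedback.

We first show that the noiseless system contracts over one period. During
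clamping,
\[
  \dot x_J=\Big(\int_0^1\nabla_Jf_J(\nu x_J,0)\,d\nu\Big)x_J .
\]
Since $K$ is a FVS, this matrix is triangular in a topological order of $J$.
Its entries are bounded, and its diagonal is uniformly negative by
Assumption~\ref{as:decay}. Solving the equations in that order gives
$|w(t)|\le c_1e^{-c_2t}|w(0)|$ with $c_2>0$.

During feedback the origin is locally exponentially stable, so
$|w(t)|\le\mathrm{const}\cdot|w(0)|$ for all $t\ge0$ if $w(0)$ lies in a small
ball. Outside that ball we use $|w(t)|\le|w(0)|+\mathrm{const}$, which holds
because the field is a diagonal linear decay plus a bounded term. Together
these give $|w(t)|\le c_3|w(0)|$ for all $w(0)$ and all $t\ge0$.

Fix $T_0$ such that $c_1c_3e^{-c_2T_0}\le1/2$. For every $T_1$, the period map
$\Phi$ then satisfies $|\Phi(w)|\le|w|/2$. In particular,
$\|\nabla\Phi(0)\|\le1/2$, so the system $\dot w=F(t)w$ is exponentially
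stable.

Next we add the noise, with $T_1$ fixed. Write $\|X\|_p:=(\E|X|^p)^{1/p}$. By
Gronwall's inequality, over one period the noisy path stays within $O(\sigma)$
in $\|\cdot\|_4$ of the noiseless path with the same starting point. At the
starting times $t_n$ of the periods we thus have
\[
  \|w(t_{n+1})\|_4\le\tfrac12\|w(t_n)\|_4+O(\sigma),
\]
and so $\limsup_t\|w(t)\|_4=O(\sigma)$ for every initial law. Let $\hat w$
solve $d\hat w=F(t)\hat w\,dt+(dB_J,dB')$ with $\hat w(0)=0$. The difference
$w-\sigma\hat w$ solves the stable linear system with a forcing of size
$O(|w|^2+\sigma^2)$. Hence
\[
  \limsup_{t\to\infty}\|w(t)/\sigma-\hat w(t)\|_2=O(\sigma).
\]
Up to $O(\sigma)$, the long-time average in Eq.~\eqref{eq:hold} is therefore
the average covariance error of the linear periodic system. The implied
constants depend on $T_1$ but not on the initial law.

It remains to estimate that error. The covariance $\Sigma_n$ of $\hat w(t_n)$
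obeys $\|\Sigma_{n+1}\|\le\frac14\|\Sigma_n\|+c_4$, where $c_4$ does not
depend on $T_1$ because $F$ is Hurwitz. The covariance at the start of each
feedback phase is thus bounded uniformly in $T_1$. During that phase it
approaches the stationary covariance of Eq.~\eqref{eq:linear} exponentially
fast. The error integrated over one period is consequently bounded
independently of $T_1$, and its time average is $O(1/T_1)$. Letting
$T_1\to\infty$ sufficiently slowly as $\sigma\to0$ proves
Eq.~\eqref{eq:hold}.
\end{proof}

\end{document}
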